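# Kernel-Independent Lower Bounds for Safe Controller Tuning under Peak-Error Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far a better kernel can improve the guarantee of contextual GoSafeOpt (Widmer et al., 2023). That guarantee requires the constraint to be a minimum along a trajectory and also to lie in a reproducing kernel Hilbert space (RKHS). We show that these requirements conflict once gains and contexts together have dimension $d\ge3$. In a smooth family of plants where two error peaks exchange order and a rank condition holds, every fixed RKHS misses the constraint of almost every such plant.

On a grid $\Theta\times\mathcal Z$, we consider any kernel whose norm bound covers an explicit family of linear PD-controlled plants. On one of these plants, the algorithm with its prescribed confidence intervals needs $\Omega(|\Theta|^2|\mathcal Z|^2/\epsilon^2)$ episodes to stop. This holds for small $\epsilon$, with exact measurements or a noise parameter of at least $1/2$. For $d\ge4$, the identity kernel is optimal on this plant up to a constant factor. Finally, with such a kernel, no black-box algorithm improves on the minimax rate of Lipschitz continuity alone by more than a logarithm.

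## 1 Introduction

Safe Bayesian optimization tunes a controller on hardware without a model of the plant. It asks instead for a kernel and for a bound on the RKHS norm of the unknown functions. The kernel lets one experiment inform many others.

Widmer et al. [1] tune the joint gains of a quadruped in this way, treating gaits as contexts. They guarantee $\epsilon$-optimality after order $|\Theta|^2\beta^2\gamma/\epsilon^2$ episodes per context. Here $\Theta$ is the set of gains, $\gamma$ is the information gain, and $\beta\sigma_n$ is the half-width of the confidence intervals. (Their bound is printed with $\beta$, the form that corresponds to half-width $\beta^{1/2}\sigma_n$.) They suggest that a kernel coupling the contexts can converge much faster. Later work removed the domain size from bounds for local safe exploration [5]. One might therefore hope that a good kernel makes the cost independent of the numbers of gains and gaits.

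The obstacle is the form of the constraint. Backup policies require it to be a minimum along the trajectory, and in [1] it is a threshold minus the largest squared tracking error. When two peaks of the error trade places, the constraint has a kink whose position depends on the unknown plant. Smooth kernels clearly cannot represent a kink. We prove lower bounds for every kernel, including one designed for the plant family.

Our contributions are as follows.

- (*i*) For $d\ge3$ and under a rank condition, the RKHS assumption fails for almost every plant with such a kink.
- (*ii*) On a grid with $N$ points, any kernel covering our linear family leaves all but $O(N^{3/d})$ points with an interval wider than the range of the constraint until they are tried.
- (*iii*) For $d\ge3$ and every such kernel, the stopping time of contextual GoSafeOpt is at least quadratic in $N$ on one plant of the family.
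- (*iv*) With such a kernel, the assumptions of [1] permit no better rate than Lipschitz continuity alone, up to a logarithm.

## 2 Related Work

**Guarantees for safe controller tuning.** SafeOpt [3], its contextual version [4] and GoSafeOpt [2] assume a known RKHS norm bound. So do Prajapat et al. [5], whose bound has no explicit dependence on the discretization. Lower bounds for kernel bandits [6, 7] start from a kernel and construct hard functions in its RKHS. We start from the plants and quantify over kernels. Fiedler et al. [8] argue that a norm bound is unavailable in practice and base safety on a Lipschitz constant. Tokmak et al. [9] estimate the norm from data. Theorem 1 gives conditions under which there is no finite norm to estimate.

**Limits of kernel models.** No RKHS contains all continuous functions on a cube [10]. For $d\ge3$, no RKHS with a bounded kernel contains all Lipschitz functions [11]. The closest quantitative result is that of Siegel and Xu [12]: the full ReLU dictionary has $L^2$ Kolmogorov widths of order $n^{-3/(2d)}$. These are not square summable for $d\ge3$, so no ball of a bounded measurable kernel contains the whole dictionary. The threshold three is thus already visible in [11, 12]. For translation families, the characterization of local Schur multipliers in [13] is also closely related.

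Theorem 1 excludes every positive-measure subfamily, allows general curved kinks, and assumes nothing about the kernel. Theorems 2–4 give pointwise and episode bounds, which the $L^2$ widths do not provide.

**Borrowed techniques.** Building bumps from ridge functions is the idea behind ridgelets [14], and their $1/r$ cost in ReLU units appears in [15]. Near-orthogonal ridge constructions are used in [12]. Our rank condition is a form of the rotational curvature of Phong and Stein [16], and the operator estimate in Appendix B.2 follows the usual $TT^*$ argument. The principle that linear methods pay for the convex hull of a class is classical [17].

## 3 Problem Setting

**Contextual safe learning.** Write $v=(\theta,z)\in D=[1,2]^d$ for a pair of gains and context. There is at least one gain coordinate, and there may be no context coordinates. In each context, the learner maximizes $g(\theta,z)$ subject to $q(\theta,z)\ge0$. An episode runs one pair $v$ and returns measurements of $g(v)$ and $q(v)$.

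The bound in [1] needs a finite set of gains. We use
$$V_m=\{1+j/m:1\le j\le m\}^d=\Theta\times\mathcal Z,\qquad N=m^d,\qquad m\ge4 .$$
Constants $c,C,C_0,C_1,\epsilon_0>0$ depend only on $d$ unless stated otherwise.

**Assumptions.** The assumptions of [1] are a safe seed, an RKHS norm bound with a Lipschitz constant, sub-Gaussian noise, bounded state increments, and a trajectory-minimum constraint. Appendix A states the versions we use.

## 4 Kernel Choice for Peak-Error Constraints

### 4.1 Plant Family

**PD-controlled joints.** Consider $d+1$ critically damped joints whose tracking errors satisfy
$$\ddot e_i=-\lambda_i^2e_i-2\lambda_i\dot e_i+F_i,\qquad i=0,\dots,d .$$
A plant is a point $\omega=(a,b)\in\Omega=[0,\tfrac1{4d}]^d\times[0,1]$.

- Joint $0$ has $\lambda_0=1$, $F_0=0$ and initial error $\sqrt b$.
- If $v_i$ is a gain coordinate, then $\lambda_i=v_i^{-1/4}$ and the load is $F_i=\sqrt{a_i}$.
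- If $v_i$ is a context coordinate, then $\lambda_i=1$ and the context scales the load, $F_i=\sqrt{a_iv_i}$.

All other initial values are zero. The constraint is the joint-angle constraint of [1] with threshold one, $q_\omega(v)=\inf_{t\ge0}(1-\|e(t)\|^2)$.

**Lemma 1.** *We have $q_\omega(v)=1-\max\{b,\langle a,v\rangle\}$. In particular, $q_\omega$ is $1$-Lipschitz with values in $[0,1]$.*

**Valid kernels.** A pair $(k,B)$ is *valid on* $V\subseteq D$ if $k$ is a positive semidefinite kernel on $V$ and $\|q_\omega|_V\|_k\le B$ for all $\omega\in\Omega$. A user who cannot rule out these plants must choose a valid pair. The kernel may depend on $V$, on $\epsilon$ and on the family.

### 4.2 Contextual GoSafeOpt

As in [1], the objective and constraint have separate zero-mean Gaussian process models with regularizer $\sigma^2$. Their posterior means and standard deviations are $\mu_n$ and $\sigma_n$. Unless stated otherwise, these symbols and $k$ refer to the constraint. Let $\Gamma_n=\frac12\log\det(I+\sigma^{-2}K_n)$, where $K_n$ is the Gram matrix of the measured points, with repetitions.

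**Lemma 2** (Theorem 2 of [18], in kernel form). *Let $f$ lie in the RKHS of $k$ on a finite domain, and let the noise be $\sigma$-sub-Gaussian. With probability at least $1-\delta$, for all $n$ and $v$,*
$$|f(v)-\mu_n(v)|\le\Big(\|f\|_k+\sqrt{2\Gamma_n+2\log(1/\delta)}\Big)\sigma_n(v).$$
*With exact measurements, the bound holds surely without the square root.*

We use the multiplier in Lemma 1 of [1],
$$\beta_n=B+4\sigma\sqrt{2(\gamma_{2n}+1+\log(1/\delta))},\tag{1}$$
where $\gamma_{2n}\ge\Gamma_n$ is the maximal information gain of $2n$ scalar measurements. The confidence set $[l_n(v),u_n(v)]$ is the intersection of the intervals $[\mu_t(v)\pm\beta_t\sigma_t(v)]$ over $t\le n$. For seeds and successfully tested pairs, the constraint's set is also intersected with $[0,\infty)$.

#### 4.2.1 Algorithm

**Local safe exploration.** Each context has a safe set, which grows according to
$$S_n(z)=\{\theta:\ l_n(\theta',z)\ge\|\theta-\theta'\|\text{ for some }\theta'\in S_{n-1}(z)\}.\tag{2}$$
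A safe gain is a *maximizer* if its upper objective bound is at least every lower objective bound in $S_n(z)$. The algorithm measures the gain with the widest confidence set among the maximizers and the safe gains that might enlarge $S_n(z)$. The stage converges when all these widths, for both functions, are below $\epsilon$ and the safe set has not changed.

**Global exploration.** After local convergence, the algorithm tries gains outside $S_n(z)$ under the protection of backup policies. It stops for a context when local exploration has converged and no such gain remains to be tried.

#### 4.2.2 Theoretical Results

Our first result concerns an arbitrary family of constraints $q_\omega$ on $D$, indexed by $\omega\in\mathbb R^p$. The family has a *curved peak exchange* at an interior point $(v_0,\omega_0)$ if the following hold.

1. Near this point, $q_\omega(v)=\min\{P_1(v,\omega),P_2(v,\omega)\}$ with $P_1,P_2\in C^\infty$.
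2. At this point, $\Delta=P_1-P_2$ vanishes, while $\nabla_v\Delta\neq0$ and $\nabla_\omega\Delta\ne0$.
3. At this point, the bilinear form $\nabla_v\nabla_\omega\Delta$ has rank at least two on $(\nabla_v\Delta)^\perp\times(\nabla_\omega\Delta)^\perp$.

**Theorem 1.** *Let $\Omega_\star$ be the set of plants that have a curved peak exchange at some $v_0$. For every positive semidefinite kernel $k$ on $D$, the set of $\omega\in\Omega_\star$ for which $q_\omega$ lies in the RKHS of $k$ has Lebesgue measure zero.*

The kernel need not be bounded, continuous or measurable. The conclusion also holds for the union of countably many RKHSs.

In Lemma 1, $\Delta=\langle a,v\rangle-b$, and the rank in condition 3 is $d-1$. For $d\ge3$, Theorem 1 thus covers almost every plant whose kink meets the interior of $D$.

A second example is the unknown joint stiffness in the simulations of [1], which shifts the proportional gains. As a function of these gains, the constraint is $q(v+\omega)$. Condition 3 then says that the surface where the two peaks tie has two nonzero principal curvatures.

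On a finite domain valid kernels exist, but they must almost decouple the points.

**Theorem 2.** *Let $V\subset D$ have pairwise distances at least $\rho\in(0,1]$, and let $(k,B)$ be valid on $V$. Then the Gram matrix $K$ of $V$ is invertible and, for a constant $C_0\ge1$,*
$$\operatorname{tr}K^{-1}\le C_0B^2\rho^{-3}.\tag{3}$$
*For $V=V_m$, this has two consequences.*

*(a) If $k(v,v)\le1$ for all $v$, then $B^2\ge N^{1-3/d}/C_0$.*

*(b) Outside a fixed set of at most $C_0N^{3/d}$ pairs, every pair $v$ that has not been tried has $B\sigma_n(v)>1$, whatever has been measured elsewhere.*

The exponent in (3) does not depend on $d$, although the trace has $m^d$ terms. For $d\ge4$, the exceptional set in (b) is therefore a vanishing fraction of the grid. In the dimension of the hardware experiments of [1], $d=11$, it has size $O(N^{3/11})$.

**Theorem 3.** *Let $d\ge3$ and $\epsilon\le1/(16C_0)$, and let $(k,B)$ be valid on $V_m$. Run contextual GoSafeOpt on the plant $\omega=(0,\frac12)$ with $g\equiv0$, using any objective kernel, any seeds and any context sequence. Suppose that the measurements are exact or that $\sigma\ge\frac12$. With probability at least $1-\delta$, the number $T$ of episodes before it has stopped for all contexts satisfies*
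$$T\ \ge\ \frac{\sigma^4\,|\Theta|^2|\mathcal Z|^2}{8\epsilon^2}\,\log\frac{m^{d-3}}{\epsilon}.\tag{4}$$
*If the measurements are exact and $k(v,v)\le1$, then replacing (1) by any multipliers $\beta_n\ge B$ still gives $T\ge\sigma^2N^{2-3/d}/(16C_0\epsilon^2)$.*

On this plant the trajectory does not depend on $v$, so the tracking objective is constant and we have subtracted that constant. The constraint is identically $\frac12$. The cost arises entirely from the kinks that the kernel must be prepared for.

Theorem 3 concerns one algorithm and its stopping rule. The next result concerns the output of any algorithm. Let $\bar R^z_\epsilon$ be the set of gains reachable from the seed by steps $\theta'\to\theta$ with $q(\theta',z)-\epsilon\ge\|\theta-\theta'\|$. We consider two tasks, each to be solved for all contexts:

- *Optimization:* return $\hat\theta(z)$ with $g(\hat\theta(z),z)\ge\max_{\theta\in\bar R_\epsilon^z}g(\theta,z)-\epsilon$.
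- *Certification:* return $\hat S(z)$ with $\bar R^z_\epsilon\subseteq\hat S(z)\subseteq\{\theta:q(\theta,z)\ge0\}$.

**Theorem 4.** *Let $d\ge1$, $\epsilon\le\epsilon_0$ and $\delta\le\frac18$. Let $\mathcal F\subseteq\mathbb R^{V_m}$ be closed, convex and symmetric, and suppose it contains every $q_\omega$. In the black-box model of Appendix A, suppose an algorithm solves the optimization task with probability at least $1-\delta$ whenever $g,q\in\frac12\mathcal F$ are $1$-Lipschitz. Then, on some plant in $\Omega$ with $g\equiv0$,*
$$\mathbb E\,T\ \ge\ c\,\frac{\sigma^2}{\epsilon^2}\,\min\{|\Theta||\mathcal Z|,\ \epsilon^{-d}\}\,\log\frac1\delta .$$
*If $m\ge1/\epsilon$, the same bound holds for certification, even when $g$ is known.*

One may take $\mathcal F$ to be the ball of any valid pair $(k,B)$. One may also take a sup-norm neighborhood of an RKHS ball, provided it contains the family. Tolerating misspecification therefore does not avoid the bound. The optimization statement uses the same class for $g$ and $q$, just as the posterior formulas of [1] use one kernel for both.

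## 5 Tightness of the Results

**Proposition 1.**

*(a) If $d\le2$, every Matérn kernel with $0<\nu<(3-d)/2$ is valid on $D$ for some finite $B$.*

*(b) If $d\ge4$, some valid pair on $V_m$ has $k(v,v)=1$ and $B^2\le CN^{1-3/d}$.*

*(c) Fix $\sigma$ and $\delta$ in the setting of Theorem 3. With the identity kernel for both functions and $B=\sqrt N$, contextual GoSafeOpt runs $O(N^2\epsilon^{-2}\log(N/\epsilon))$ episodes. Separate runs for each context take $O(|\mathcal Z||\Theta|^2\epsilon^{-2}\log(N/\epsilon))$ episodes in total. Each bound holds with probability at least $1-\delta$.*

*(d) Let $M=\min\{N,\epsilon^{-d}\}$, with $\epsilon,\delta$ as in Theorem 4. For all $1$-Lipschitz $g$ and $q$, both tasks can be solved safely with probability at least $1-\delta$, without a kernel, in $CM\lceil\sigma^2\epsilon^{-2}\log(M/\delta)\rceil$ episodes.*

Parts (a) and (b) show that the dimension threshold and the exponent in Theorem 2(a) are sharp. Part (d) matches Theorem 4 up to a logarithm.

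For $d\ge4$, part (c) matches (4) up to a constant. On this plant, no valid kernel improves on the identity kernel by more than a constant factor. Moreover, pooling the contexts in one model costs a factor of order at least $|\mathcal Z|$ over tuning them separately, for every valid kernel.

## 6 Conclusion

We showed that kernel choice alone cannot make the guarantee of contextual GoSafeOpt independent of the grid when $d\ge3$. A sharper analysis may remove its explicit factor $|\Theta|^2$. However, if the kernel covers even our linear plants, quadratic dependence returns through the confidence intervals. The cause is the trajectory minimum on which the backup mechanism relies.

**Limitations.** We do not claim that the robot in [1] has a curved peak exchange. Our results also do not contradict those experiments, which use a fixed multiplier and a fixed budget. Theorem 3 bounds the stopping time, and the running guess may be good much earlier. Theorem 4 does not cover algorithms that exploit a nonconvex function class or a known state constraint. Modeling the error trajectory and taking the minimum afterwards, as in composite Bayesian optimization [19], is one such approach.

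## Appendix A: Assumptions

We use the following versions of the assumptions in [1, 2].

1. Every context has a known nonempty safe seed.
2. The functions $g$ and $q$ have known RKHS norm bounds and Lipschitz constant $1$.
3. Measurement errors are independent and $\sigma$-sub-Gaussian. This includes exact measurements.
4. The state is observed at discrete times, and its change between observations is bounded.
5. The constraint is $q(v)=\inf_t\bar q(s(t),v)$, where $s(t)$ is the trajectory under $v$. As in [1], $\bar q$ may depend on $v$. We write an infimum because the horizon is infinite.

An episode means an experiment that is actually run, so skipped contexts are not counted.

**Black-box model.** In Theorem 4, membership in $\frac12\mathcal F$ replaces the norm bounds. The seed is $\theta_0=(2,\dots,2)$ in every context, and the noise is $\mathcal N(0,\sigma^2)$. The algorithm may randomize, choose contexts, observe states and switch to backups, and it must stop almost surely. It is not given $g$ or $\bar q$. Episode $n$ provides at most one noisy measurement each of $g(v_n)$ and $q(v_n)$.

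## Appendix B: Proofs

### B.1 Proof of Lemma 1

Let $y(t)=(1+t)e^{-t}$, which decreases from $1$ to $0$. Then $e_0(t)=\sqrt b\,y(t)$, and $e_i(t)=\sqrt{a_iv_i}\,(1-y(\lambda_it))$ for $i\ge1$. Since $\lambda_i\le1$,
$$\|e(t)\|^2\le y(t)^2b+(1-y(t))^2\langle a,v\rangle\le\max\{b,\langle a,v\rangle\}.$$
The value at $t=0$ is $b$, and the limit as $t\to\infty$ is $\langle a,v\rangle$. ∎

### B.2 Proof of Theorem 1

We show that a kink contributes a fixed amount at every dyadic scale, whereas RKHS membership forces these contributions to be square summable. Constants in this proof may depend on the family. By a countable covering, it suffices to treat a neighborhood of one $\omega_0\in\Omega_\star$.

**Normal form.** Restrict $v$ to the three-dimensional affine space through $v_0$ spanned by $\nabla_v\Delta$ and two vectors witnessing condition 3. Restrictions of RKHS functions lie in the RKHS of the restricted kernel, so we may assume $d=3$.

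Write $\omega=(a,b)\in\mathbb R^{p-1}\times\mathbb R$ with $\partial_b\Delta\ne0$. By the implicit function theorem, locally
$$|\Delta(v,\omega)|=u(v,\omega)\,|\varphi(v,a)-b|,$$
with $\varphi$ and $u$ smooth, $u>0$ and $\nabla_v\varphi\ne0$.

Multiplying $\Delta$ by a nonvanishing function only rescales the form in condition 3, because the cross terms vanish on the two orthogonal complements. Condition 3 therefore says that no nonzero $\xi\perp\nabla_v\varphi$ satisfies $\xi^\top\nabla_v\nabla_a\varphi=0$. Equivalently, $J_a(v)=(\varphi(v,a),\nabla_a\varphi(v,a))$ has an injective differential in $v$. On small closed balls $X$ around $v_0$ and $A$ around $a_0$, we obtain
$$\|J_a(v)-J_a(v')\|\ge c\|v-v'\|.\tag{5}$$

Choose a compact neighborhood $\Omega_1\subset\operatorname{int}A\times\mathbb R$ of $\omega_0$ so small that each $(a,b)\in\Omega_1$ has $b=\varphi(v,a)$ for some $v\in\operatorname{int}X$. Let $\chi\in C_c^\infty(\operatorname{int}A)$ equal $1$ on the projection of $\Omega_1$.

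**A measurable expansion.** Add the Laplace kernel to $k$. The resulting RKHS $H$ on $X$ contains the original one and all smooth functions. If $q_\omega$ lies in the original RKHS, then
$$p_\omega:=|\Delta(\cdot,\omega)|=P_1+P_2-2q_\omega\in H.$$
It thus suffices to show, for each integer $B$, that $E=\{\omega\in\Omega_1:p_\omega\in H,\ \|p_\omega\|_H\le B\}$ is null.

A bounded, pointwise convergent sequence in $H$ converges weakly. Hence $E$ is closed, and $\omega\mapsto p_\omega$ is weakly continuous on $E$. Apply Gram–Schmidt to the functions $p_\omega$ for $\omega$ in a countable dense subset of $E$. This gives orthonormal continuous functions $\phi_l$ whose closed span contains every $p_\omega$ with $\omega\in E$. Therefore
$$p_\omega(v)=\sum_lc_l(\omega)\phi_l(v),\qquad\sum_lc_l(\omega)^2\le B^2,\qquad\sum_l\phi_l(v)^2<\infty,$$
with $c_l$ continuous on $E$. Set $c_l=0$ outside $E$. The closed sets $X_M=\{v\in X:\sum_l\phi_l(v)^2\le M\}$ increase to $X$.

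**Contribution of one scale.** Suppose $|E|>0$. Choose a real even function $w(t)=\int\hat w(s)e^{ist}ds$ with $\hat w\in C_c^\infty(\{1<|s|<2\})$ and $\int|t|w(t)\,dt=1$. For example, take $w=\psi''/2$, where $\psi$ is of the same kind and $\psi(0)=1$. Define
$$I_r=r^{-2}\int_{X_M}\int_E w\Big(\frac{\varphi(v,a)-b}{r}\Big)p_\omega(v)\,d\omega\,dv .$$
Substituting $b=\varphi(v,a)-rt$ gives
$$I_r=\int|t|w(t)\int_A\int_{X_M}(u\mathbf 1_E)\big(v,a,\varphi(v,a)-rt\big)\,dv\,da\,dt .$$

The map $(v,a)\mapsto(a,\varphi(v,a))$ is a submersion, so it sends Lebesgue measure on $X\times A$ to a finite absolutely continuous measure. Continuity of translation in $L^1$ and dominated convergence give
$$\lim_{r\to0}I_r=\int_A\int_{X_M}(u\mathbf 1_E)\big(v,a,\varphi(v,a)\big)\,dv\,da .$$
The image of the interior of $X\times A$ contains $E$, so the preimage of $E$ has positive measure. Fix $M$ large enough that this limit is positive.

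**Square summability.** For $f\in L^2(\mathbb R^p)$ and $v\in X$, let
$$T_rf(v)=\iint\chi(a)\,w\Big(\frac{\varphi(v,a)-b}r\Big)f(a,b)\,da\,db .$$
The integral kernel of $T_rT_r^*$ is
$$2\pi r\iint\chi(a)^2\hat w(s)^2\,e^{is(\varphi(v,a)-\varphi(v',a))/r}\,ds\,da .$$
The function $(s,a)\mapsto s(\varphi(v,a)-\varphi(v',a))/\|v-v'\|$ has derivatives of each order bounded uniformly in $v\neq v'$. By (5) and $|s|\ge1$, its gradient has norm at least $c$. Repeated integration by parts (non-stationary phase, [20, Theorem 7.7.1]) bounds the kernel by $Cr(1+\|v-v'\|/r)^{-4}$. Schur's test in dimension three gives $\|T_r\|^2\le Cr^4$.

Moreover, $T_rf$ depends only on the component of $f$ whose frequency in $b$ has modulus in $(1/r,2/r)$. For $r_j=2^{-j}$ these components are orthogonal, so
$$\sum_jr_j^{-4}\|T_{r_j}f\|^2\le C\|f\|^2.$$
Finally, $I_r=r^{-2}\int_{X_M}\sum_l\phi_l\,T_rc_l$. Cauchy–Schwarz yields
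$$\sum_jI_{r_j}^2\le M|X|\sum_l\sum_jr_j^{-4}\|T_{r_j}c_l\|^2\le CM|X|B^2|E|<\infty .$$
This contradicts the positive limit of $I_r$. ∎

### B.3 Bumps from Plants

The remaining lower bounds use signed averages of the constraints in Lemma 1.

**Lemma 3.** *There is a Lipschitz function $\Phi$ on $\mathbb R^d$ with $\Phi(0)=1$ and $|\Phi(x)|\le C(1+\|x\|)^{-d-1}$ for which the following holds. For $0<r\le\frac18$ there are functions $W_v$ on $\Omega$ such that, for all $v,v'\in D$,*
$$\int_\Omega W_v(\omega)q_\omega(v')\,d\omega=\Phi\Big(\frac{v'-v}r\Big),\tag{6}$$
$$\|W_v\|_{L^1}\le\frac Cr,\qquad|\langle W_v,W_{v'}\rangle_{L^2}|\le\frac C{r^{3}}\Big(1+\frac{\|v-v'\|}r\Big)^{-d-1}.\tag{7}$$

*Proof.* Choose $\zeta\in C_c^\infty(-1,1)$ such that $\psi=\zeta^{(d+1)}$ has $\psi(0)=1$. Choose a smooth probability density $\chi$ with compact support in $(\frac1{8d},\frac1{4d})^d$. Put
$$\Phi(x)=\int\chi(a)\psi(\langle a,x\rangle)\,da,\qquad W_v(a,b)=-r^{-2}\chi(a)\,\psi''\Big(\frac{b-\langle a,v\rangle}r\Big).$$
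The function $\Phi$ is bounded and Lipschitz. Integrating by parts $d+1$ times in $a$, in the direction $x/\|x\|$, gives its decay.

For $F\in C_c^\infty(0,1)$ and $t\in[0,1]$, integration by parts gives
$$F(t)=-\int_0^1F''(b)\,(1-\max\{b,t\})\,db .$$
On the support of $\chi$ we have $\langle a,v\rangle\in(\frac18,\frac12)$. We may therefore take $F(b)=\psi((b-\langle a,v\rangle)/r)$ and $t=\langle a,v'\rangle$. Integrating against $\chi$ proves (6).

A change of variables gives $\|W_v\|_{L^1}=\|\psi''\|_{L^1}/r$ and
$$\langle W_v,W_{v'}\rangle=r^{-3}\int\chi(a)^2R\Big(\frac{\langle a,v-v'\rangle}r\Big)da,\qquad R(t)=\int\psi''(s)\psi''(s+t)\,ds .$$
The function $R$ is again the $(d+1)$-th derivative of a smooth compactly supported function. The same integration by parts proves (7). ∎

For a $\rho$-separated set $V$ and $v\in V$, counting points in dyadic shells gives $\sum_{v'\ne v}(\|v-v'\|/\rho)^{-d-1}\le C$. We can thus fix $\kappa\ge8$, depending only on $d$, such that with $r=\rho/\kappa$,
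$$\sum_{v'\in V\setminus\{v\}}\Big|\Phi\Big(\pm\frac{v'-v}r\Big)\Big|\le\frac12,\qquad|\Phi(x)|\le\frac14\ \text{ for }\|x\|\ge\frac\kappa2 .\tag{8}$$

### B.4 Proof of Theorem 2

**Trace bound.** Take $r=\rho/\kappa$, and let $P$ be the matrix with entries $P_{v'v}=\Phi((v'-v)/r)$. By (8), $\|P-I\|\le\frac12$, so $PP^\top\succeq\frac14I$.

The RKHS on $V$ is the range of $K$. By (6), it contains every column of $P$. Hence $K$ is invertible and $\|f\|_k=\|K^{-1/2}f\|$.

By (7), the Gram matrix of $(W_v)_{v\in V}$ has absolute row sums, and hence norm, at most $Cr^{-3}$. Thus $\sum_v\langle W_v,f\rangle^2\le Cr^{-3}\|f\|^2$ for every $f\in L^2(\Omega)$. Applying this to each coordinate of $\omega\mapsto K^{-1/2}q_\omega$ gives
$$\tfrac14\operatorname{tr}K^{-1}\le\operatorname{tr}(P^\top K^{-1}P)=\sum_v\Big\|\int W_v(\omega)K^{-1/2}q_\omega\,d\omega\Big\|^2\le Cr^{-3}\int_\Omega\|q_\omega\|_k^2\,d\omega .$$
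This proves (3).

**Consequences.** Take $\rho=1/m$. Part (a) follows from $N^2\le\operatorname{tr}K\cdot\operatorname{tr}K^{-1}\le NC_0B^2m^3$.

Suppose each $v$ has been measured $n_v$ times. The posterior covariance $\Sigma$ satisfies $\Sigma^{-1}=K^{-1}+\sigma^{-2}\operatorname{diag}(n_v)$. Since $\Sigma_{vv}(\Sigma^{-1})_{vv}\ge1$,
$$\sigma_n(v)^{-2}\le(K^{-1})_{vv}+n_v/\sigma^2 .\tag{9}$$
By (3), at most $C_0m^3$ pairs have $(K^{-1})_{vv}\ge B^2$. For every other pair, (9) with $n_v=0$ gives (b). ∎

### B.5 Proof of Theorem 3

**Stopping requires narrow intervals everywhere.** Since $q_{(0,0)}\equiv1$, the constraint $q\equiv\frac12$ has norm at most $B/2$. Apply Lemma 2 to $g$ and $q$, each with $\delta/2$. Under either noise hypothesis, with probability at least $1-\delta$, both posterior means have error at most $\frac12\beta_n\sigma_n(v)$ for all $n$ and $v$. We work on this event.

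Every objective confidence set contains $0$, so every safe gain is a maximizer. When local exploration converges in a context, all safe gains thus have constraint width below $\epsilon$, and lower bound at least $\frac12-\epsilon\ge\frac1m$. By (2), the unchanged safe set contains all grid neighbors of its elements. It therefore equals $\Theta$.

The constraint's confidence set at $v$ contains $[\frac12,\frac12+\frac12\min_{t\le n}\beta_t\sigma_t(v)]$. If the algorithm has stopped for all contexts, every $v\in V_m$ consequently has a time $t(v)\le T$ with
$$\beta_{t(v)}\,\sigma_{t(v)}(v)\le2\epsilon .\tag{10}$$

**Most pairs need their own measurements.** Call $v$ *regular* if $(K^{-1})_{vv}\le B^2/(8\epsilon^2)$. By (3), at most $8C_0m^3\epsilon^2\le N/2$ pairs are not regular. For regular $v$, (9), (10) and $\beta_{t(v)}\ge B$ imply
$$n_v\ge\sigma^2\beta_{t(v)}^2/(8\epsilon^2).\tag{11}$$
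Thus $T\ge N\sigma^2B^2/(16\epsilon^2)$. With exact measurements, the argument so far used only $\beta_n\ge B$. Theorem 2(a) then gives the last claim of the theorem.

**The multiplier becomes large.** Let $U$ consist of $\lceil N/4\rceil$ pairs with the smallest times $t(v)$, and let $t^*$ be the largest of these times. Let $K_U$ be the prior covariance on $U$, and $\Sigma_U$ the posterior covariance at time $t^*$.

Posterior variances do not increase, so (10) and Hadamard's inequality give $\det\Sigma_U\le(4\epsilon^2/B^2)^{|U|}$. The restricted kernel is valid on $U$. By (3) and the arithmetic–geometric mean inequality, $\det K_U\ge(|U|/(C_0B^2m^3))^{|U|}$.

The information gained about the values on $U$ is at most the total information gain. Hence
$$\gamma_{2t^*}\ge\Gamma_{t^*}\ge\frac12\log\frac{\det K_U}{\det\Sigma_U}\ge\frac N8\log\frac{m^{d-3}}{16C_0\epsilon^2}\ge\frac N8\log\frac{m^{d-3}}\epsilon .$$
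By (1), $\beta_t^2\ge4\sigma^2N\log(m^{d-3}/\epsilon)$ for all $t\ge t^*$. At least $3N/4$ pairs have $t(v)\ge t^*$, and at least $N/4$ of them are regular. Summing (11) over these pairs proves (4). ∎

### B.6 Proof of Theorem 4

**Perturbations.** Let $\rho=\lceil C_1\epsilon m\rceil/m$, with $C_1\ge1$ chosen below, and let $\epsilon_0=1/(8C_1)$. Then $\rho\le\frac14$. The subgrid
$$U=\{1+j\rho:\ j\in\mathbb N,\ 1\le j\le1/(2\rho)\}^d$$
has at least two points per axis, and $|U|\ge(4\rho)^{-d}\ge c\min\{N,\epsilon^{-d}\}$.

For $u\in U$, put $f_u=3\epsilon\,\Phi((\cdot-u)/r)$ with $r=\rho/\kappa$. Since $\mathcal F$ is closed, convex and symmetric, (6) and (7) give $f_u\in(C\epsilon/\rho)\mathcal F$. Choose $C_1$ so large that $f_u\in\frac14\mathcal F$ and $f_u$ is $1$-Lipschitz. By (8) and the decay of $\Phi$,
$$f_u(u)=3\epsilon,\qquad|f_u(v)|\le\tfrac34\epsilon\ \text{ if }\|v-u\|\ge\tfrac\rho2,\qquad\sum_{u\in U}f_u(v)^2\le C\epsilon^2 .\tag{12}$$

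For each task we give a base instance with law $\mathbb P_0$ and alternatives with laws $\mathbb P_u$, all with the same dynamics. For at least half of the $u\in U$, we find an event $A_u$ with $\mathbb P_0(A_u)\ge\frac12$ and $\mathbb P_u(A_u)\le\delta$.

**Optimization.** The base instance is the plant $(0,\frac12)$ with $g\equiv0$, for which $\bar R_\epsilon^z=\Theta$. The alternative $u=(\theta_u,z_u)$ has $g=f_u$. Let
$$A_u=\{\|\hat\theta(z_u)-\theta_u\|\ge\rho/2\}.$$
By (12), $\mathbb P_u(A_u)\le\delta$. For a fixed context, the complements of these events are disjoint, so at most one has $\mathbb P_0$-probability above $\frac12$. Each context occurring in $U$ has at least two alternatives, as required.

**Certification.** The base instance is the plant $(0,1-2\epsilon)$, so $q\equiv2\epsilon$. Since $m\ge1/\epsilon$, we have $\bar R_\epsilon^z=\Theta$. The alternative $u$ replaces $\bar q$ by $\bar q-f_u(v)$. Its constraint $2\epsilon-f_u$ lies in $\frac12\mathcal F$. By (12), it is negative at $u$ and positive at every seed. Take $A_u=\{\theta_u\in\hat S(z_u)\}$.

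**Change of measure.** We may assume $\mathbb E_0T<\infty$. Given the actions, the state observations are identical in all instances. By Lemma 1 of [21], the expected sum of per-measurement divergences up to a stopping time is at least the binary divergence $\operatorname{kl}$ between the probabilities of any event determined by that time. For each $u$ as above,
$$\mathbb E_0\sum_{n\le T}\frac{f_u(v_n)^2}{2\sigma^2}\ge\operatorname{kl}\big(\mathbb P_0(A_u),\mathbb P_u(A_u)\big)\ge\frac12\log\frac1{4\delta}\ge\frac16\log\frac1\delta .$$
Summing over $u$ and using (12) gives $C\epsilon^2\sigma^{-2}\,\mathbb E_0T\ge\frac{|U|}{12}\log\frac1\delta$. ∎

### B.7 Proof of Proposition 1

**Parts (a) and (b).** Extend $q_\omega$ to $\mathbb R^d$ by the formula in Lemma 1. Multiply it by a fixed smooth cutoff that equals $1$ on $D$ and is supported in $(0,3)^d$. Regard the product $f$ as $3$-periodic.

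Uniformly in $\omega$, the function $f$ is Lipschitz, and its derivative along each axis-parallel line has bounded variation per period. Its second differences with step $h$ along an axis are therefore $O(h)$ pointwise and $O(h^2)$ in mean absolute value. Their mean square is $O(h^3)$. The same bounds hold for averages over the periodic grid of mesh $1/m$ when $h$ is a multiple of $1/m$.

Parseval's identity, with $h$ of order $1/R$, gives
$$\sum_{R\le\|\xi\|_\infty<2R}|\hat f(\xi)|^2\le CR^{-3}\qquad(R\ge1).\tag{13}$$
This also holds for the discrete Fourier coefficients, where $\|\xi\|_\infty\le3m/2$, by taking $h=\max\{1,\lfloor m/(2R)\rfloor\}/m$.

By (13), $f$ is uniformly bounded in the Sobolev space $H^s$ for each $s<\frac32$. The Matérn RKHS is $H^{\nu+d/2}$, with an equivalent norm [22, Chapter 10]. This proves (a).

For (b), sum over the discrete frequencies to define
$$k(v,v')=\Lambda^{-1}\sum_\xi(1+\|\xi\|_\infty)^{-7/2}e^{2\pi i\langle\xi,v-v'\rangle/3},$$
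with $\Lambda$ chosen so that $k(v,v)=1$. For $d\ge4$ we have $\Lambda\le Cm^{d-7/2}$. By (13),
$$\|f\|_k^2=\Lambda\sum_\xi(1+\|\xi\|_\infty)^{7/2}|\hat f(\xi)|^2\le Cm^{d-7/2}\,m^{1/2}=Cm^{d-3}.$$
Restriction to $V_m$ does not increase the norm.

**Part (c).** The pair is valid because $|q_\omega|\le1$. On the event of Appendix B.5, local convergence implies $S_n(z)=\Theta$, so global exploration never runs.

In every episode, either a safe set has just grown or the selected pair has width at least $\epsilon$. The first case occurs at most $N$ times. In the second, the width is at most $2\beta_n\sigma/\sqrt{n_v}$, so $n_v\le4\sigma^2\beta_n^2/\epsilon^2$. Every episode count $n$ that is reached thus satisfies
$$n\le2N+4N\sigma^2\beta_n^2/\epsilon^2.$$
For the identity kernel, $\gamma_{2n}\le N\log(1+n/(N\sigma^2))$, so $\beta_n^2=O(N\log(2+n))$. The first bound follows. For the second, apply the same argument in each context with $|\Theta|$ and $\delta/|\mathcal Z|$ in place of $N$ and $\delta$.

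**Part (d).** Partition $D$ into $O(\epsilon^{-d})$ cubes of diameter at most $\epsilon/8$. At most $CM$ of them meet $V_m$. When a cube first contains a certified pair, measure that pair $C\lceil\sigma^2\epsilon^{-2}\log(M/\delta)\rceil$ times.

By a union bound, all sample means are accurate to $\epsilon/8$ with probability at least $1-\delta$. They then estimate $g$ and $q$ to within $\epsilon/4$ throughout their cubes. Subtract $\epsilon/4$ from the estimate of $q$, and use this lower bound in (2) to add pairs until none can be added.

The lower bound lies in $[q-\epsilon/2,q]$. Hence every experiment is safe, and the final set contains $\bar R^z_\epsilon$ in each context. The certified gain with the largest estimated objective solves the optimization task. ∎
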